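# Optimal growth in time of gap function error bounds for variational inequalities with monotone history-dependent operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the best constants in the error bounds given by the regularized gap function and the $\mathcal D$-gap function grow with the length $T$ of the time interval. The variational inequalities considered are strongly monotone and Lipschitz in the present state and monotone in the history, and their convex term carries no history. The memory may be nonlinear, with Lipschitz kernel dominated by $c(1+t)^{-\gamma}$. For $0\le\gamma<1$, the worst-case constant in the uniform norm has exact order $T^{1/2}$ for the regularized gap function and $T^{(4-3\gamma)/(4-2\gamma)}$ for the $\mathcal D$-gap function. For $\gamma=1$, both constants are $T^{\beta+o(1)}$, where $\psi(1/2)-\psi(\beta)=m/c$, $\psi$ is the digamma function and $m$ is the modulus of strong monotonicity. For a general positive nonincreasing dominating kernel, the constants stay bounded exactly when that kernel is integrable. The upper bounds hold in separable reflexive Banach spaces, and the lower bounds come from scalar problems with linear memory.

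**Mathematics Subject Classification (2020).** 47J20, 49J40, 45D05, 47H05

**Keywords.** history-dependent operator, monotone memory, gap function, sharp error bound

## 1. Introduction

A gap function lets one estimate the error of an approximate solution of a variational inequality without knowing the exact solution. Two standard choices are the regularized gap function of Fukushima [4] and the $\mathcal D$-gap function of Peng [9] and Yamashita-Taji-Fukushima [18]. For strongly monotone Lipschitz problems, the square root of either one bounds the error up to a constant; see [8, 17, 18].

Variational inequalities with history-dependent operators describe quasistatic contact of materials with memory [7, 12]. Cen-Nguyen-Zeng [2] obtained error bounds for such problems from regularized gap functions. Chen-Tam [3] introduced the corresponding $\mathcal D$-gap function, and Tam-Chen [15, 16] treated variational-hemivariational inequalities and coupled systems. The bounds in [3] require a smallness condition on the memory. They come from Gronwall's inequality, so their constants grow exponentially with the horizon $T$. Such growth cannot be avoided for arbitrary memory (Remark 2.2). However, basic examples such as the Kelvin-Voigt law have *monotone* memory, and in many models the memory also fades.

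This paper asks what the true growth is under monotone memory, and whether it is the same for the two gap functions. We assume that the convex term of the inequality has no history. Let the Lipschitz kernel of the memory be dominated by $c(1+t)^{-\gamma}$, and let $m$ be the modulus of strong monotonicity in the present state. Consider the least $\mathbf C$ for which
$$\operatorname*{ess\,sup}_{s\le T}\|z(s)-z^*(s)\|\le \mathbf C\,\operatorname*{ess\,sup}_{s\le T}\sqrt{\operatorname{gap}(s,z)}$$
holds throughout this class. Theorem 3.11 gives the following orders as $T\to\infty$.

| decay | regularized gap function | $\mathcal D$-gap function |
|---|---|---|
| $0\le\gamma<1$ | $T^{1/2}$ | $T^{(4-3\gamma)/(4-2\gamma)}$ |
| $\gamma=1$ | $T^{\beta+o(1)}$ | $T^{\beta+o(1)}$ |
| $\gamma>1$ | $1$ | $1$ |

Here $\beta\in(0,1/2)$ solves $\psi(1/2)-\psi(\beta)=m/c$. Thus, for $\gamma<1$, fading does not improve the order for the regularized gap function, and the $\mathcal D$-gap function is worse by a power of $T$. The same loss affects every instantaneous merit function that is nonnegative everywhere and has a Lipschitz gradient (Corollary 3.12).

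To our knowledge, the first two rows are new. They do not follow from treating the problem as a single variational inequality in $L^2(0,T)$. For $\gamma<1$, the bounds of [8, 18] then give the $\mathcal D$-gap function a mean-square constant of order $T^{1-\gamma}$, whereas we show that the exact order is $T^{(1-\gamma)/(2-\gamma)}$. The third row is a version, for inequalities, of a known principle. See the Wiener lemmas of Jaffard [5] and Sjöstrand [11], the extension to strongly monotone maps by Sun [14], and the long-time estimates for linear viscoelasticity by Shaw-Whiteman [10]. The Wiener lemmas require summable decay, which fails in the first two rows.

Our proofs adapt Lindenstrauss's linearization of Lipschitz maps [6], Staffans's inequality for kernels of positive type [13], and commutator estimates of the kind used in [5, 11]. The slow rotation in Lemma 3.8 is modelled on adiabatic population transfer [1].

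Section 2 states the problem and defines the best constants. Section 3 proves the error bounds and then constructs matching examples. Section 4 records what remains open.

## 2. Preliminaries and formulations

Let $E\neq\{0\}$ be a separable reflexive real Banach space and $W$ a separable Banach space. The norms of $E$ and $E^*$ are both written $\|\cdot\|$. Put $\mathbb T=[0,T]$, $\mathcal E=L^2(\mathbb T;E)$ and $\mathcal E^*=L^2(\mathbb T;E^*)$, with pairing $[\zeta,u]=\int_0^T\langle\zeta(s),u(s)\rangle\,ds$.

An *envelope* is a nonincreasing function $\kappa\colon[0,\infty)\to(0,\infty)$. We write
$$K(s)=\int_0^s\kappa(t)\,dt,\qquad(\kappa*\varphi)(s)=\int_0^s\kappa(s-t)\varphi(t)\,dt,\qquad \kappa_\gamma(t)=c(1+t)^{-\gamma}\quad(c>0).$$

**Problem 2.1.** Find $z\in L^2(\mathbb T;P)$ such that, for a.e. $s\in\mathbb T$ and all $v\in P$,
$$\langle A(s,(\mathcal Hz)(s),z(s))-f(s),v-z(s)\rangle+\Psi(s,z(s),v)-\Psi(s,z(s),z(s))\ge0.\tag{2.1}$$

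This is [3, Problem 2.4] with $\Psi$ independent of the history. A history-dependent load can be included in $A$. We use the following hypotheses.

$\underline{\mathfrak a(A)}$: For all $(s,w)\in\mathbb T\times W$, the map $A(s,w,\cdot)\colon E\to E^*$ is $L$-Lipschitz and strongly monotone with constant $m_A$.

$\underline{\mathfrak a(\mathcal H)}$: $\mathcal H$ maps $\mathcal E$ to $L^2(\mathbb T;W)$. For each $\xi\in\mathcal E$, the formula $(\mathcal M_\xi z)(s)=A(s,(\mathcal Hz)(s),\xi(s))$ defines an operator $\mathcal M_\xi\colon\mathcal E\to\mathcal E^*$ such that, for all $z_1,z_2\in\mathcal E$,

(i) $\|(\mathcal M_\xi z_1)(s)-(\mathcal M_\xi z_2)(s)\|\le(\kappa*\|z_1-z_2\|)(s)$ for a.e. $s$;

(ii) $[\mathcal M_\xi z_1-\mathcal M_\xi z_2,z_1-z_2]\ge0$.

$\underline{\mathfrak a(\Psi)}$: $\Psi\colon\mathbb T\times E\times E\to\mathbb R$ is measurable in the first variable, jointly continuous in the other two and convex in the last. There is $\alpha_\Psi\ge0$ such that, for all arguments,
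$$\Psi(s,w_1,v_2)-\Psi(s,w_1,v_1)+\Psi(s,w_2,v_1)-\Psi(s,w_2,v_2)\le\alpha_\Psi\|w_1-w_2\|\|v_1-v_2\|.$$

$\underline{\mathfrak a(P,f)}$: $P\subset E$ is nonempty, closed and convex, and $f\in\mathcal E^*$.

$\underline{\mathfrak a(0)}$: $m_A-\alpha_\Psi\ge m>0$.

No smallness is required of $\kappa$, and $P$ may be unbounded. We take a solution as given; for existence theorems see [7] and [3, Theorem 2.5].

**Remark 2.2.** If $W=E^*$ and $A(s,w,z)=A_0(s,z)+w$, condition $\mathfrak a(\mathcal H)$(ii) says that $\mathcal H$ is monotone. This covers Volterra operators of positive type. One example is the Kelvin-Voigt term $B(u_0+\int_0^sz)$ with $B$ bounded, symmetric and positive semidefinite, for which $\gamma=0$.

Without (ii), exponential growth does occur. For the scalar equation $mz(s)-c\int_0^sz=0$, the function $z(s)=\exp(cs/m)$ has the constant residual $m$, although the solution is zero.

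For $z\in L^2(\mathbb T;P)$, let $\Phi_z(s,v)$ denote the left side of (2.1). As in [3], the regularized gap function and the $\mathcal D$-gap function are
$$\Pi_\mu(s,z)=\sup_{v\in P}\Big(-\Phi_z(s,v)-\frac1{2\mu}\|v-z(s)\|^2\Big),\qquad\mho_{\mu,\eta}=\Pi_\mu-\Pi_\eta\quad(0<\eta<\mu).$$
We set $\Pi_0=0$, so that **the case $\eta=0$ is the regularized gap function**. Both functions are nonnegative. The supremum is attained by convexity, coercivity and reflexivity. It can be restricted to a countable dense subset of $P$, so it is measurable in $s$.

From now on, fix $0<m\le L$, $0<\eta_0<\mu$ and an envelope $\kappa$, and let $\eta\in[0,\eta_0]$.

**Definition 2.3.** The *best constants* $\mathbf C_\infty(T,\eta)$ and $\mathbf C_2(T,\eta)$ are the least numbers such that
$$\|z-z^*\|_{L^\infty(\mathbb T;E)}^2\le\mathbf C_\infty^2\operatorname*{ess\,sup}_{s\in\mathbb T}\mho_{\mu,\eta}(s,z),\qquad\|z-z^*\|_{\mathcal E}^2\le\mathbf C_2^2\int_0^T\mho_{\mu,\eta}(s,z)\,ds$$
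for all spaces and data satisfying the hypotheses with the given $m,L,\kappa$, every solution $z^*$, and every $z\in L^2(\mathbb T;P)$.

The letter $C$ denotes positive constants depending only on $m,L,\mu,\eta_0,\kappa$ and on any parameter shown as a subscript. In particular, they are independent of $T$ and $\eta$. We write $X\asymp Y$ if $Y/C\le X\le CY$.

Two exponents will appear. For $0\le\gamma<1$, put
$$\rho=\frac{2-2\gamma}{2-\gamma}.$$
For $0<b<1/2$, put
$$\Delta(b)=\int_1^\infty\frac{t^{-b}-t^{-1/2}}{t-1}\,dt=\psi(1/2)-\psi(b).\tag{2.2}$$
The equality is the usual integral formula for the digamma function, after the substitution $t\mapsto1/t$. The function $\Delta$ is continuous and strictly decreases from $\infty$ to $0$. Hence there is a unique $\beta\in(0,1/2)$ with $c\,\Delta(\beta)=m$.

## 3. Main results

We begin with the upper bounds. Up to and including Theorem 3.6, the hypotheses of Section 2 are in force, $z^*$ is a solution, $z\in L^2(\mathbb T;P)$, and
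$$e=z-z^*,\qquad h=\mathcal M_{z^*}z-\mathcal M_{z^*}z^*,\qquad g(s)=\mho_{\mu,\eta}(s,z).$$

**Lemma 3.1.** *For every $\varepsilon>0$, we have a.e. on $\mathbb T$*
$$(m-\varepsilon)\|e\|^2+\langle h,e\rangle\le C_\varepsilon g+C\sqrt{\eta g}\,\|h\|.\tag{3.1}$$
*In particular,*
$$\|e\|^2\le C(g+\|h\|^2).\tag{3.2}$$

*Proof.* Fix $s$, omit it from the notation, and write $\Phi=\Phi_z(s,\cdot)$. Let $u\in P$ attain the supremum in $\Pi_\eta$, with $u=z$ if $\eta=0$. Put $r=\|u-z\|$. Testing the supremum in $\Pi_\mu$ with $u$ (as in [3, Lemma 3.5]) and then with any $v\in P$ gives
$$r^2\le\frac{2\mu\eta}{\mu-\eta}\,g,\qquad\Phi(u)-\Phi(v)\le g+\frac1{2\mu}\|v-z\|^2.$$
Take $v=u+\theta(z^*-u)$ with $0<\theta\le1$. Since $\Phi$ is convex and $\|v-z\|\le r+\theta\|e\|$,
$$\Phi(u)-\Phi(z^*)\le\frac g\theta+\frac{r^2}{\mu\theta}+\frac\theta\mu\|e\|^2.$$
For a lower bound, subtract the nonnegative number $\Phi_{z^*}(s,u)$ and use $\alpha_\Psi\le L$:
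$$\begin{aligned}\Phi(u)-\Phi(z^*)&\ge\langle A(\mathcal Hz,z)-A(\mathcal Hz,z^*)+h,\;e+u-z\rangle-\alpha_\Psi\|e\|(\|e\|+r)\\&\ge m\|e\|^2+\langle h,e\rangle-2L\|e\|r-\|h\|r.\end{aligned}$$
Choose $\theta=\min\{1,\varepsilon\mu/2\}$. The inequality $2L\|e\|r\le\frac\varepsilon2\|e\|^2+C_\varepsilon r^2$ and the bound on $r$ give (3.1). Taking $\varepsilon=m/2$ and using Young's inequality gives (3.2). □

The next lemma replaces the memory by a linear operator with the same properties. The method goes back to [6].

**Lemma 3.2.** *There is a bounded linear operator $\mathcal L\colon\mathcal E\to\mathcal E^*$ such that $\mathcal Le=h$ and, for all $u\in\mathcal E$,*
$$\|(\mathcal Lu)(s)\|\le(\kappa*\|u\|)(s)\ \text{ a.e.},\qquad[\mathcal Lu,u]\ge0.\tag{3.3}$$

*Proof.* Let $\mathcal C(u)$ be the set of $\zeta\in\mathcal E^*$ with $\|\zeta\|\le\kappa*\|u\|$ a.e. and $[\zeta,u]\ge0$. This set is closed and convex, and it lies in the ball of radius $K(T)\|u\|_{\mathcal E}$. Put $\mathcal N(x)=\mathcal M_{z^*}(z^*+x)$. By $\mathfrak a(\mathcal H)$,
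$$t^{-1}\big(\mathcal N(x+tu)-\mathcal N(x)\big)\in\mathcal C(u)\qquad(t>0).$$
In particular, $\mathcal N$ is Lipschitz.

Choose increasing finite-dimensional subspaces $X_n\subset\mathcal E$ that contain $e$ and have dense union. Let $\mathcal N_n$ be the convolution of $\mathcal N|_{X_n}$ with a smooth probability density on $X_n$ supported in the ball of radius $1/n$. Then $\mathcal N_n$ is smooth, and $\mathcal N_n'(x)u\in\mathcal C(u)$ for $x,u\in X_n$. The linear maps $\mathcal L_n=\int_0^1\mathcal N_n'(\theta e)\,d\theta$ therefore satisfy
$$\mathcal L_nu\in\mathcal C(u)\quad(u\in X_n),\qquad\mathcal L_ne=\mathcal N_n(e)-\mathcal N_n(0)\to h.$$
By reflexivity, along a diagonal subsequence $\mathcal L_nu$ converges weakly to some $\mathcal Lu\in\mathcal C(u)$ for every $u\in\bigcup_nX_n$. The map $\mathcal L$ is linear and bounded. Its continuous extension satisfies (3.3), because both conditions are preserved under norm limits. □

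The following estimate controls the memory on a window by the work done before that window. For convolution kernels, (3.5) is Staffans's inequality [13], up to the constant.

**Lemma 3.3.** *Let $Q(a)=\int_0^a\langle h,e\rangle\,dt$. Then $Q\ge0$. If $I\subset\mathbb T$ is an interval with left endpoint $a$ and length at most $\ell$, then*
$$\|h\|_{L^2(I)}\le2\sqrt{K(\ell)Q(a)}+K(\ell)\|e\|_{L^2(I)}.\tag{3.4}$$
*Moreover,*
$$\|h(s)\|^2\le4\kappa(0)Q(s)\quad\text{for a.e. }s.\tag{3.5}$$

*Proof.* Put $u=e\mathbf 1_{[0,a]}$. By (3.3), $\mathcal Lu=h$ on $[0,a]$, so $Q(a)=[\mathcal Lu,u]\ge0$.

Let $v\in\mathcal E$ vanish outside $I$. Then $\mathcal Lv=0$ on $[0,a]$, and $[\mathcal Lv,v]\le K(\ell)\|v\|_{\mathcal E}^2$ by Young's convolution inequality. Thus, for all real $t$,
$$0\le[\mathcal L(u+tv),u+tv]\le Q(a)+t[\mathcal Lu,v]+t^2K(\ell)\|v\|_{\mathcal E}^2.$$
The discriminant is nonpositive. By duality, $\|\mathcal Lu\|_{L^2(I)}\le2\sqrt{K(\ell)Q(a)}$. Also $\|\mathcal L(e-u)\|_{L^2(I)}\le K(\ell)\|e\|_{L^2(I)}$ by (3.3). This proves (3.4).

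Now let $a<T$ be a Lebesgue point of $\|h\|^2$ and $\|e\|^2$, and take $I=[a,a+\ell]$. Divide (3.4) by $\sqrt\ell$, use $K(\ell)\le\kappa(0)\ell$, and let $\ell\to0$ to obtain (3.5). □

**Theorem 3.4.** *For any envelope, put*
$$\Lambda(s)=\inf_{0<\ell\le s}\Big(\frac s\ell K(\ell)+K(\ell)^2\Big).$$
*Then, for all $s\in(0,T]$ and for a.e. $s\in\mathbb T$, respectively,*
$$\int_0^s\|e\|^2\le C\big(1+\eta\Lambda(s)\big)\int_0^sg,\qquad\|e(s)\|^2\le Cg(s)+C\big(1+\eta\Lambda(s)\big)\int_0^sg.\tag{3.6}$$
*If $\kappa=\kappa_\gamma$ with $0\le\gamma<1$, then $\Lambda(s)\le Cs^\rho$.*

*Proof.* We may assume that $G=\int_0^sg$ is finite. Put $Y=\int_0^s\|e\|^2+\max_{[0,s]}Q$, which is finite. Integrate (3.1), with $\varepsilon=m/2$, over $[0,a]$ for each $a\le s$. Since $Q\ge0$, we get
$$Y\le CG+C\sqrt{\eta G}\,\|h\|_{L^2(0,s)}.$$
Split $[0,s]$ into at most $2s/\ell$ intervals of length at most $\ell$. Squaring (3.4), summing, and taking the infimum over $\ell$ gives $\|h\|_{L^2(0,s)}^2\le16\Lambda(s)Y$. Consequently,
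$$Y\le C(1+\eta\Lambda(s))G.$$
This is the first bound. The second follows from (3.2) and (3.5).

For $\kappa_\gamma$ we have $K(\ell)\le C\min\{\ell,\ell^{1-\gamma}\}$. If $s\ge1$, the choice $\ell=s^{1/(2-\gamma)}$ bounds both terms in $\Lambda(s)$ by $Cs^\rho$. If $s\le1$, take $\ell=s$ and use $\rho\le1$. □

When the memory decays faster, we give less weight to the distant past.

**Lemma 3.5.** *Let $\omega\colon[0,\infty)\to(0,\infty)$ be nonincreasing, with $\kappa/\omega\in L^2(0,\infty)$. Suppose that the integral operator with kernel*
$$\Gamma(x,y)=\kappa(y-x)\Big(\frac{\omega(x)}{\omega(y)}-1\Big)\mathbf 1_{\{x<y\}}$$
*has norm $N<m$ on $L^2(0,\infty)$. Then, for a.e. $s$,*
$$\|e(s)\|^2\le Cg(s)+C_\omega\big(1+\eta K(s)^2\big)\int_0^s\omega(s-t)^2g(t)\,dt.$$

*Proof.* Fix $s$. Put $w(t)=\omega(s-t)$ on $[0,s]$, and let $u=we$ on $[0,s]$ and $u=0$ afterwards. Apply (3.3) to $qe-u$ for every rational $q$. For $t\le s$ outside one null set,
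$$\|qh(t)-(\mathcal Lu)(t)\|\le\int_0^t\kappa(t-\tau)|q-w(\tau)|\,\|e(\tau)\|\,d\tau\qquad(q\in\mathbb Q).$$
Letting $q\to w(t)$ gives
$$\|w(t)h(t)-(\mathcal Lu)(t)\|\le\int_0^t\Gamma(s-t,s-\tau)\|u(\tau)\|\,d\tau.$$
Hence $\|wh-\mathcal Lu\|_{L^2(0,s)}\le N\|u\|_{\mathcal E}$. Together with (3.3), this yields
$$\int_0^sw^2\langle h,e\rangle\ge-N\|u\|_{\mathcal E}^2,\qquad\|wh\|_{L^2(0,s)}\le(K(s)+N)\|u\|_{\mathcal E}.$$
Multiply (3.1), with $\varepsilon=(m-N)/2$, by $w^2$ and integrate. With $G=\int_0^sw^2g$, we obtain
$$\frac{m-N}2\|u\|_{\mathcal E}^2\le C_\omega G+C\sqrt{\eta G}\,(K(s)+N)\|u\|_{\mathcal E}.$$
Thus $\|u\|_{\mathcal E}^2\le C_\omega(1+\eta K(s)^2)G$ for every $s$. For a.e. $s$, we also have
$$\|h(s)\|\le(\kappa*\|e\|)(s)\le\|\kappa/\omega\|_{L^2}\|u\|_{\mathcal E}.$$
Now apply (3.2). □

**Theorem 3.6.** (a) *If $\kappa=\kappa_1$ and $\beta<b<1/2$, then for a.e. $s$,*
$$\|e(s)\|^2\le Cg(s)+C_b\big(1+\eta\log^2(1+s)\big)\int_0^s(1+s-t)^{2b-1}g(t)\,dt.$$

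(b) *If $\kappa\in L^1(0,\infty)$, there is $\omega\in L^2(0,\infty)$, depending only on $\kappa$ and $m$, such that $\|e\|^2\le C(g+\omega^2*g)$ a.e.*

*Proof.* (a) Take $\omega(x)=(1+x)^{b-1/2}$. Then $\kappa/\omega\in L^2$. With $X=1+x$ and $Y=1+y$,
$$0\le\Gamma(x,y)\le c\,\frac{(Y/X)^{1/2-b}-1}{Y-X}\,\mathbf 1_{\{X<Y\}}.$$
The kernel on the right sends $\varphi$ to the function
$$X\mapsto c\int_1^\infty\frac{t^{1/2-b}-1}{t-1}\,\varphi(tX)\,dt.$$
Since $\|\varphi(t\,\cdot)\|_{L^2}=t^{-1/2}\|\varphi\|_{L^2}$, Minkowski's inequality gives $N\le c\Delta(b)<m$. Lemma 3.5 applies, with $K(s)=c\log(1+s)$.

(b) For $x>0$, define $\sigma(x)>0$ by
$$\sigma(x)^2=\int_0^\infty\frac{t\,\kappa(t)}{(x+t)^2}\,dt.$$
Then $\sigma$ is nonincreasing, $x\sigma(x)$ is nondecreasing, and $\int_0^\infty\sigma^2=\int_0^\infty\kappa$. Restricting the integral to $t\le x$ shows that $\sigma^2\ge\kappa/8$.

Take $\omega(x)=\sigma(x+\lambda)$ with $\lambda>0$, and write $X=x+\lambda$ and $\tau=y-x>0$. If $\tau\le X$, then $\sigma(X)/\sigma(X+\tau)-1\le\tau/X$. If $\tau>X$, then $\sigma(X+\tau)^2\ge\sigma(2\tau)^2\ge\kappa(\tau)/32$. Therefore
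$$\Gamma(x,y)^2\le\kappa(\tau)^2\frac{\tau^2}{X^2}\mathbf 1_{\{\tau\le X\}}+32\,\kappa(\tau)\sigma(X)^2.$$
The right side is integrable over $(X,\tau)\in(0,\infty)^2$, because $\tau\kappa(\tau)\le\|\kappa\|_{L^1}$. Only $X>\lambda$ occurs, so the Hilbert-Schmidt norm of $\Gamma$ is less than $m$ for large $\lambda$.

Finally, $\kappa^2/\omega^2$ is bounded on $[0,\lambda]$ and is at most $32\kappa$ on $[\lambda,\infty)$. Lemma 3.5 applies, and $K$ is bounded. □

We now turn to lower bounds. Call a measurable symmetric function $k\colon\mathbb T^2\to\mathbb R$ *admissible* if it is a positive semidefinite kernel on $L^2(\mathbb T)$ and $|k(s,t)|\le\kappa(|s-t|)$. Put
$$(\mathcal H_ku)(s)=\int_0^sk(s,t)u(t)\,dt.$$
By an *admissible pair* $(k,e)$ we mean an admissible kernel together with a bounded measurable function $e\colon\mathbb T\to[0,\infty)$. Its *residual* is $F=me+\mathcal H_ke$.

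**Lemma 3.7.** *For an admissible pair, put $\bar g=\min\{eF_+,\,e^2/(2\eta)\}$, omitting the second entry if $\eta=0$. Then*
$$\|e\|_{L^\infty}^2\le\mathbf C_\infty(T,\eta)^2\|\bar g\|_{L^\infty},\qquad\|e\|_{L^2}^2\le\mathbf C_2(T,\eta)^2\|\bar g\|_{L^1}.$$

*Proof.* By homogeneity, assume $e\le1$. Take
$$E=W=\mathbb R,\quad P=[0,1],\quad A(s,w,z)=w+mz,\quad\mathcal H=\mathcal H_k,\quad\Psi=0,\quad f=\min\{F,0\}.\tag{3.7}$$
The hypotheses hold, since $[\mathcal H_ku,u]=\frac12\iint k(s,t)u(s)u(t)\,ds\,dt\ge0$. As $f\le0$, the function $z^*=0$ is a solution. For $z=e$ we have $A-f=F_+$, so for $\nu>0$,
$$\Pi_\nu(s,e)=\max_{0\le d\le e(s)}\Big(F_+(s)\,d-\frac{d^2}{2\nu}\Big).$$
Hence $\mho_{\mu,\eta}\le\Pi_\mu\le eF_+$. For $\eta>0$, testing $\Pi_\eta$ with the maximizer for $\Pi_\mu$ gives $\mho_{\mu,\eta}\le e^2/(2\eta)$. Thus $\mho_{\mu,\eta}\le\bar g$, and the claim follows from Definition 2.3. □

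In the next construction, the memory stores energy in a vector $x(s)$. This vector turns slowly into new orthogonal directions, so the kernel decays while a fixed fraction of the energy survives. The turns then become faster, until the stored energy shows up as error on a unit interval.

**Lemma 3.8.** *Let $\kappa=\kappa_\gamma$ with $0\le\gamma<1$. For all sufficiently large $T$, there are an admissible pair and a measurable set $S\subset\mathbb T$ such that*

(i) *$e=1$ and $0\le F\le CT^\rho$ on $S$, while $F=0$ a.e. outside $S$;*

(ii) *$e^2\ge T^{1+\rho}/C$ on an interval of length one.*

*Proof.* Fix $l_*\ge2$ such that $l\kappa(3l)\ge2\pi m$ for all $l\ge l_*$. Put
$$\ell=T^{1/(2-\gamma)},\qquad n=\lfloor T/\ell\rfloor-1.$$
For large $T$, we have $\ell\ge2l_*$ and $n\asymp\ell^{1-\gamma}$. Choose $J\ge1$ with $l_*\le2^{-J}\ell<2l_*$. Starting at $0$, lay out consecutive intervals $I_1,\dots,I_{n+J}$ of lengths
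$$l_1=\dots=l_n=\ell,\qquad l_{n+i}=2^{-i}\ell\quad(1\le i\le J).$$
Their total length is less than $(n+1)\ell\le T$. Set
$$\nu_j=\sqrt{\kappa(3l_j)},\qquad\sigma_j=\frac{2\pi^2m}{\nu_j^2l_j^2}\le\frac\pi{l_j}.$$

Let $(\mathbf u_j)$ be the standard basis of $\mathbb R^{n+J+1}$. We define $e$ together with a continuous, piecewise smooth curve $x$ in this space, with $x(0)=0$ and length $a=|x|$.

- On the first half of $I_j$, let $x=a\mathbf u_j$. For $j\le n$, take $\dot a=\nu_j$ and $e=1$; these $n$ half-intervals form $S$. For $j>n$, take $\dot a=0$ and $e=0$.
- On the second half of $I_j$, let $x=a(\cos\phi\,\mathbf u_j+\sin\phi\,\mathbf u_{j+1})$, where $\phi$ runs from $0$ to $\pi/2$ at speed $\pi/l_j$. Take $\dot a=-\sigma_ja$ and $e=a\sqrt{\sigma_j/m}$.
- After the last interval, take $\dot x=0$ and $e=0$.

Put $B=\dot x/e$ where $e>0$, and $B=0$ elsewhere. Then $\dot x=eB$ a.e. The kernel $k(s,t)=B(s)\cdot B(t)$ is positive semidefinite.

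We check that $k$ is admissible. On the first half of $I_j$, clearly $|B|\le\nu_j$. On the second half,
$$|B|^2=\frac m{\sigma_j}\Big(\sigma_j^2+\frac{\pi^2}{l_j^2}\Big)\le\frac{2\pi^2m}{\sigma_jl_j^2}=\nu_j^2.$$
Moreover, $B\in\operatorname{span}\{\mathbf u_j,\mathbf u_{j+1}\}$ on $I_j$. Hence $k(s,t)=0$ unless $s\in I_i$ and $t\in I_j$ with $|i-j|\le1$. In that case $|s-t|\le3\min\{l_i,l_j\}$, and so $|k(s,t)|\le\nu_i\nu_j\le\kappa(|s-t|)$.

Next, $\mathcal H_ke=B\cdot x$. Thus $F=0$ where $e=0$, and $eF=me^2+a\dot a$ where $e>0$. The last expression vanishes on every second half-interval. On $S$,
$$0\le F=m+\nu_1a\le m+\nu_1^2T\le CT^\rho,$$
because $\nu_1^2T\asymp\ell^{-\gamma}T=T^\rho$. This proves (i).

The second half of $I_j$ multiplies $a$ by $\exp(-\sigma_jl_j/2)$. Since $\gamma<1$,
$$\sum_j\sigma_jl_j\le C\sum_jl_j^{\gamma-1}\le Cn\ell^{\gamma-1}+C\sum_{i\ge0}(2^il_*)^{\gamma-1}\le C.$$
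The total increase of $a$ on $S$ is $\nu_1n\ell/2\asymp\nu_1T$. It follows that $a^2\ge\nu_1^2T^2/C\ge T^{1+\rho}/C$ throughout $I_{n+J}$. The second half of this interval has length at least one, and $\sigma_{n+J}\ge1/C$. This proves (ii). □

**Lemma 3.9.** *Let $\kappa=\kappa_1$ and $0<b<\beta$. For every $T\ge1$, there is an admissible pair with $eF_+\le C_bT^{-2b}$ on $\mathbb T$ and $e\ge1/C_b$ on $[T-1,T]$.*

*Proof.* Put $\vartheta=1/2-b$ and $\Omega(u)=1/(2\sinh(|u|/2))$. Substituting $t=\exp u$ in (2.2) gives
$$c\int_0^\infty\Omega(u)\big(\exp(\vartheta u)-1\big)\,du=c\Delta(b)>m.$$
We can therefore choose $c_1<c_2<c$ and an even continuous function $p$, compactly supported in $\mathbb R\setminus\{0\}$, such that
$$0\le p\le c_1\Omega,\qquad\int_0^\infty p(u)\big(\exp(\vartheta u)-1\big)\,du>m.$$
Let $M=\int_{\mathbb R}p$ and
$$\chi_n(u)=\frac1n\sum_{j=n+1}^{2n}2^j(1-2^j|u|)_+.$$
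This is an even probability density with nonnegative Fourier transform. It is supported in $[-2^{-n},2^{-n}]$ and satisfies $|u|\chi_n(u)\le2/n$. With convolution on $\mathbb R$, put
$$q=M\chi_n-p*\chi_n.$$
Then $q$ is even, continuous and compactly supported. It is positive definite, since $\hat q=(M-\hat p)\hat\chi_n\ge0$.

For large $n$, the two terms of $q$ have disjoint supports. The first is then at most $c_2\Omega$, because $|u|\Omega(u)\to1$ as $u\to0$. So is the second, because it tends uniformly to $p$ and is supported in a fixed compact set. Also, as $n\to\infty$,
$$\int_0^\infty q(u)\exp(\vartheta u)\,du\to\frac M2-\int_0^\infty p(u)\exp(\vartheta u)\,du<-m.$$
Fix $n$ such that
$$|q|\le c_2\Omega,\qquad\int_0^\infty q(u)\exp(\vartheta u)\,du\le-m.\tag{3.8}$$
Choose $R$ with $\operatorname{supp}q\subset[-R,R]$, and $x_0\ge1$ with $\|q\|_{L^\infty}/x_0\le c-c_2$. None of these choices depends on $T$. Define
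$$x(s)=x_0+T-s,\qquad k(s,t)=\frac{q\big(\log x(t)-\log x(s)\big)}{\sqrt{x(s)x(t)}},\qquad e(s)=x(s)^{-b}.$$
The kernel $k$ is positive semidefinite. We have $|k|\le c-c_2$, and (3.8) gives $|s-t|\,|k(s,t)|\le c_2$. Adding these bounds shows that $k$ is admissible.

The substitution $x(t)=x(s)\exp u$ gives
$$F(s)=e(s)\Big(m+\int_0^{U(s)}q(u)\exp(\vartheta u)\,du\Big),\qquad U(s)=\log\frac{x(0)}{x(s)}.$$
If $U(s)\ge R$, then $F(s)\le0$ by (3.8). Otherwise $x(s)\ge T\exp(-R)$, and $eF_+\le C_be^2\le C_bT^{-2b}$. Finally, $e\ge(x_0+1)^{-b}$ on $[T-1,T]$. □

**Lemma 3.10.** *Let $\kappa\notin L^1(0,\infty)$. There are numbers $M_J\to\infty$ such that, for large $J$ and $T=2^J+1$, some admissible pair satisfies $eF_+\le CM_J$ on $\mathbb T$ and $e\ge M_J/C$ on $[T-1,T]$.*

*Proof.* Let $d_j=\kappa(2^j)-\kappa(2^{j+1})$ for $0\le j<J$, and $d_J=\kappa(2^J)$. Put
$$q(t)=\sum_{j=0}^Jd_j(1-2^{-j}|t|)_+.$$
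This function is positive definite, and telescoping gives $0\le q(t)\le\kappa(|t|)$. By summation by parts and Cauchy's condensation test,
$$M_J:=\int_0^\infty q\ge\frac14\sum_{j=0}^J2^j\kappa(2^j)\to\infty.$$
Let $D=(M_J-\kappa(0))/(m+\kappa(0))$. Set $\epsilon=1$ and $e=1$ on $[0,T-1)$, and $\epsilon=-1$ and $e=D$ on $[T-1,T]$. The kernel $k(s,t)=\epsilon(s)\epsilon(t)q(s-t)$ is admissible. On $[0,T-1)$, we have $F\le m+M_J$. On $[T-1,T]$,
$$F\le mD-(M_J-\kappa(0))+\kappa(0)D=0.\qquad\square$$

We can now state the principal result.

**Theorem 3.11.** *Under the hypotheses of Section 2, the best constants of Definition 2.3 have the following properties.*

(a) *Let $\kappa=\kappa_\gamma$ with $0\le\gamma<1$. For all sufficiently large $T$, uniformly in $\eta\in[0,\eta_0]$,*
$$\mathbf C_\infty(T,\eta)\asymp T^{1/2}+\sqrt\eta\;T^{\frac{4-3\gamma}{4-2\gamma}},\qquad\mathbf C_2(T,\eta)\asymp1+\sqrt\eta\;T^{\frac{1-\gamma}{2-\gamma}}.$$

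(b) *Let $\kappa=\kappa_1$. Then, uniformly in $\eta\in[0,\eta_0]$,*
$$\lim_{T\to\infty}\frac{\log\mathbf C_\infty(T,\eta)}{\log T}=\beta,$$
*where $\beta\in(0,1/2)$ is determined by $\psi(1/2)-\psi(\beta)=m/c$.*

(c) *For every envelope and every $\eta\in[0,\eta_0]$, we have $\sup_T\mathbf C_\infty(T,\eta)<\infty$ if and only if $\kappa\in L^1(0,\infty)$.*

*Proof.* (a) Theorem 3.4 gives $\mathbf C_\infty^2\le CT(1+\eta T^\rho)$ and $\mathbf C_2^2\le C(1+\eta T^\rho)$ for $T\ge1$. For the pair of Lemma 3.8, both $\|e\|_{L^\infty}^2$ and $\|e\|_{L^2}^2$ are at least $T^{1+\rho}/C$, while
$$\bar g\le\frac C{T^{-\rho}+\eta}.$$
Lemma 3.7 gives the matching lower bounds. It remains to note that $(1+\rho)/2=(4-3\gamma)/(4-2\gamma)$.

(b) Let $0<b<\beta<b'<1/2$. By Lemmas 3.7 and 3.9 and Theorem 3.6(a), for $T\ge2$,
$$T^b/C_b\le\mathbf C_\infty(T,\eta)\le C_{b'}T^{b'}\log T.$$
Take logarithms, let $T\to\infty$, and then let $b$ and $b'$ tend to $\beta$.

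(c) If $\kappa$ is integrable, apply Theorem 3.6(b). Otherwise, Lemmas 3.7 and 3.10 give $\mathbf C_\infty(2^J+1,\eta)^2\ge M_J/C\to\infty$. □

By (a), the $\mathcal D$-gap function has the same order as the regularized gap function exactly when $\eta=O(T^{-\rho})$. In (b), the exponent increases from $0$ to $1/2$ as $c/m$ increases from $0$ to $\infty$. For example, $\beta=1/4$ when $m/c=\pi/2+\log2$.

The usual reason for using the $\mathcal D$-gap function is that it is smooth and remains nonnegative outside $P$. These two properties already force the additional growth.

**Corollary 3.12.** *Let $\kappa=\kappa_\gamma$ with $0\le\gamma<1$, and let $T$ be sufficiently large. Let $\varphi\colon\mathbb R^2\to[0,\infty)$ have a $\lambda$-Lipschitz gradient, and suppose that $\varphi(z,y)=0$ whenever $z\in[0,1]$ and $y(v-z)\ge0$ for all $v\in[0,1]$. If*
$$\|z-z^*\|_{L^\infty}^2\le D^2\,\|\varphi(z,\,mz+\mathcal H_kz-f)\|_{L^\infty}$$
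*for all problems (3.7) and all feasible $z$, then*
$$D\ge C^{-1}\lambda^{-1/2}\,T^{\frac{4-3\gamma}{4-2\gamma}}.$$

*Proof.* Take the pair of Lemma 3.8, and put $\delta=1/\|e\|_{L^\infty}$ and $z=\delta e$. Here $f=0$, $z^*=0$ and $\|z\|_{L^\infty}=1$. Outside $S$, the argument $(\delta e,\delta F)$ is a zero of $\varphi$. On $S$, it is at distance $\delta$ from the zero $(0,\delta F)$, where $\nabla\varphi$ vanishes because $\varphi\ge0$. Hence $1\le D^2\lambda\delta^2/2$, and Lemma 3.8(ii) completes the proof. □

For the problems (3.7), the $\mathcal D$-gap function corresponds to $\varphi=\pi_\mu-\pi_\eta$, where
$$\pi_\nu(z,y)=\frac\nu2y^2-\frac1{2\nu}\operatorname{dist}(z-\nu y,[0,1])^2.$$
Its gradient is $(C/\eta)$-Lipschitz. For $T^{-\rho}\le\eta\le\eta_0$, it is therefore optimal, up to a constant factor, among the functions of Corollary 3.12 with that smoothness.

**Remark 3.13.** Theorem 3.11 remains true if the class is restricted to linear convolution memory, with operator-valued kernel, in a Hilbert space.

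To see this, take an admissible pair with $e\le1$, and extend $k$, $e$ and $F$ by zero. On the time interval $[0,T+1]$, use $E=W=L^2(\mathbb R)$, $P=\{v:0\le v\le1\}$, $A(s,w,z)=w+mz$, $\Psi=0$ and
$$(\mathcal Hz)(s)=\int_0^sR(s-t)z(t)\,dt,\qquad(R(\tau)v)(x)=k(x,x-\tau)v(x-\tau).$$
Then $\|R(\tau)\|\le\kappa(\tau)$. Along each line $x=s+\xi$, the operator $\mathcal H$ acts as the scalar Volterra operator with kernel $k(s+\xi,t+\xi)$. Hence it is monotone.

Put $z(s)=e\mathbf 1_{[s-1,s]}$ and $f(s)=\min\{F,0\}\mathbf 1_{[s-1,s]}$. Then $z^*=0$ and $mz(s)+(\mathcal Hz)(s)=F\mathbf 1_{[s-1,s]}$. The maximizations defining the gap separate in $x$, so
$$\|z(s)\|^2=\int_{s-1}^se^2,\qquad\mho_{\mu,\eta}(s,z)\le\int_{s-1}^s\bar g.$$
In Lemmas 3.8-3.10, the lower bound on $e$ holds on a whole unit interval. All three lower bounds therefore carry over.

## 4. Conclusions

For Problem 2.1 with monotone memory, we have replaced the exponential constants of the Gronwall approach by bounds that grow at most linearly in $T$. We have also found the worst-case growth exponent in the uniform norm for every power-law envelope (Theorem 3.11). The two gap functions have different exponents precisely when $\gamma<1$. At $\gamma=1$, their common exponent depends on the ratio $c/m$ through the digamma function.

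Three questions remain open: (i) the size of the factor $T^{o(1)}$ at $\gamma=1$; (ii) the exponents when the memory is restricted to scalar convolution kernels; (iii) the corresponding theory when $\Psi$ also depends on the history, as it may in [3].
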